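# On Infinite-Horizon Prediction-Based Properties of Discrete-Event Systems: A Dichotomy for Supervisor Synthesis with ω-Regular Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Chen, Giua and Yin showed how to synthesize partial-observation supervisors for prediction-based properties over a finite horizon, and left the infinite horizon open. We settle this question for ω-regular tests. Fix an ω-regular set $L$ of infinite prediction words. The evaluation function, which is part of the input, reads three things for each state in the estimate: the state, its finite prediction vector, and whether its infinite prediction word lies in $L$. We prove that synthesis is EXPTIME-complete (with the finite horizon in unary) if $L$ is *phase-determined*, and undecidable for every other $L$. It is decidable which case holds. In the first case finite-state supervisors suffice, and a maximally permissive one can be computed whenever one exists. We also prove that enforcing $K$-step instant pre-opacity is undecidable when controllable events may be unobservable.

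## I. Introduction

### A. Motivations

Fault prognosis and intention security both constrain what an observer can infer about the future of a system. Cui, Chen, Giua and Yin [1] unified such requirements as *prediction-based properties*. For each of the next $H$ instants, a prediction vector records whether being in a critical region is certain, impossible or uncertain. Their main theorem gives a sound and complete synthesis algorithm for arbitrary predicates on these vectors. They name infinite horizons as future work.

The restriction matters in both applications. Pre-opacity, as originally defined [2], concerns all sufficiently distant instants. In prognosis, the delay between an alarm and the fault need not be known in advance.

**Two obstacles at an infinite horizon.** The method of [1] guesses predictions and checks consecutive guesses against each other. Without a deadline, a promise to reach a region can be renewed forever and never kept. Moreover, an infinite prediction compares different executions at equal but unbounded distances. We show that the first obstacle can be overcome, and we identify exactly the ω-regular tests for which the second makes synthesis undecidable.

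### B. Our Results and Contributions

- **A dichotomy (Theorem 1).** We add a fixed ω-regular test to the framework of [1], with an evaluation function that is part of the input and may read the states in the estimate. Call a test phase-determined if it depends only on a finite prefix and, for each residue modulo a fixed period, on which outcomes are possible at least once afterwards and which are possible infinitely often. Such tests give an EXPTIME-complete problem. All other tests give an undecidable one, even when the controllable and observable events coincide.

- **A synthesis algorithm (Theorems 2 and 3).** For phase-determined tests, no relation between controllable and observable events is assumed. On the finite-horizon problem, the algorithm finds a solution in time $2^{|\Sigma_c|+O(|X|H)}$, up to a polynomial factor. The exponent in [1] contains $|X|H|\Sigma_o|$. A separate procedure, for which we claim no such time bound, handles maximal permissiveness.

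- **Pre-opacity and prognosis (Corollary 1 and Theorem 4).** For $K$ in unary, trajectory pre-opacity and predictability with an unspecified alarm delay can be enforced in exponential time. Enforcement of instant pre-opacity is undecidable for every fixed $K$ if controllable events may be unobservable.

### C. Related Works

*1) Synthesis with future information.* The closest work is [1]. Its idea of previewing predictions, also used in [3], extends the information-state games of [5], and we build on it. In [3] every step produces an output, and the unbounded unpredictability requirement reduces to a single finite distance. Theorem 4 rules out any computable horizon bound of this kind for plants with unobservable events. Haar et al. [4] solve active prediction when controllable events are observable. Yang and Yin [2] study the verification of pre-opacity.

*2) Synchronization properties.* Chatterjee and Doyen [8] study model checking of properties that compare paths at equal depth, and observe that these need not be regular tree properties. Our classification concerns synthesis and covers every ω-regular test.

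*3) Techniques.* The positive part follows the tree-automata approach to incomplete information [6] and uses the breakpoint construction of Miyano and Hayashi [7]. The negative part uses standard finite-semigroup tools: Ramsey factorizations, minimal ideals and stable semigroups [9], [10]. It is related in spirit to recognizability questions for automatic relations [16].

### D. Organization

Section II fixes notation and Section III states the main theorem. Sections IV and V present the information structure and the algorithm. Section VI gives the negative results, and Section VII concludes. The longer proofs are in the Appendix.

## II. Preliminary

### A. System Model

A plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function and at least one event defined at each state. The events are partitioned as $\Sigma=\Sigma_o\,\dot\cup\,\Sigma_{uo}$ (observable and unobservable) and as $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}$ (controllable and uncontrollable). The projection $P:\Sigma^*\to\Sigma_o^*$ erases unobservable events.

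### B. Supervisory Control

Let $\Gamma=\{\gamma\subseteq\Sigma:\Sigma_{uc}\subseteq\gamma\}$. A supervisor is a map $S:\Sigma_o^*\to\Gamma$. The language $\mathcal L(S/G)$ consists of the strings $\sigma_1\cdots\sigma_k$ defined at $x_0$ with $\sigma_i\in S(P(\sigma_1\cdots\sigma_{i-1}))$ for all $i$. We call $S$ *live* if every string of this language has a proper extension in it. An *observation* is an element of $P(\mathcal L(S/G))$.

For $Z\subseteq X$, let $\mathrm{UR}_\gamma(Z)$ be the set of states reached from $Z$ by strings in $(\gamma\cap\Sigma_{uo})^*$, and let $\mathrm{OR}_\sigma(Z)$ be the set of $\sigma$-successors of $Z$. The estimate immediately after an observation is given by
$$Z_S(\epsilon)=\{x_0\},\qquad Z_S(\alpha\sigma)=\mathrm{OR}_\sigma\big(\mathrm{UR}_{S(\alpha)}(Z_S(\alpha))\big).$$
For $x\in Z_S(\alpha)$, a *continuation* of $(\alpha,x)$ is a string $\sigma_1\cdots\sigma_k$ defined at $x$ with $\sigma_i\in S(\alpha P(\sigma_1\cdots\sigma_{i-1}))$ for all $i$.

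## III. Notions of Infinite-Horizon Prediction-Based Properties

### A. Prediction Words and Tests

Fix $m\ge1$, and put $A=\{\mathtt Y,\mathtt N,\mathtt U\}^m$ and $A_0=\{\mathtt Y,\mathtt N\}^m$. Order the symbols by $\mathtt Y<\mathtt U$ and $\mathtt N<\mathtt U$, so that $\mathtt Y\vee\mathtt N=\mathtt U$. The join $\vee$ extends componentwise to $A$ and letterwise to words of equal length.

Regions $X_1,\dots,X_m\subseteq X$ correspond to a labeling $\lambda:X\to A_0$, where $\lambda(x)_i=\mathtt Y$ iff $x\in X_i$.

**Definition 1 (Prediction Words).** For a live supervisor $S$, an observation $\alpha$ and $x\in Z_S(\alpha)$, define $\xi_{\alpha,x}\in A_0A^\omega$ by
$$\xi_{\alpha,x}[k]=\bigvee\{\lambda(\delta(x,t)): t\text{ is a continuation of }(\alpha,x),\ |t|=k\}.$$

The prefix $\xi_{\alpha,x}[0..H]$ is the prediction vector of [1].

A *test* is an ω-regular language $L\subseteq A_0A^\omega$. For $\xi\in A^\omega$, write $[\xi]=1$ if $\xi\in L$ and $[\xi]=0$ otherwise. The *prediction set* of an observation is
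$$\Xi^S(\alpha)=\big\{\big(x,\ \xi_{\alpha,x}[0..H],\ [\xi_{\alpha,x}]\big):x\in Z_S(\alpha)\big\}.$$
It is encoded as a table with one row per plant state.

**Problem 1 ($\mathrm{Syn}(L)$).** The input consists of $G,\Sigma_c,\Sigma_o,\lambda$, a number $H$ in unary, and an evaluation function $\Phi$ given by a Boolean circuit. Decide whether some live supervisor $S$ has $\Phi(\Xi^S(\alpha))=1$ for all observations $\alpha$. Such an $S$ is called a *solution*.

Problem 1 of [1] is the case in which $m=1$ and $\Phi$ reads only the set of finite vectors. Reading $x$ stays within the multiple-region framework of [1], since singletons can be declared additional regions. The new ingredient is the bit $[\xi_{\alpha,x}]$.

### B. Phase-Determined Tests

**Definition 2 (Signatures).** Let $p\ge1$, and cut $\xi\in A^\omega$ into blocks $b_0b_1b_2\cdots$ of length $p$. Put
$$\mathrm{sig}_p(\xi)=\Big(b_0,\ \ \bigvee_{i\ge1}b_i,\ \ \bigvee\{b: b=b_i\text{ for infinitely many }i\}\Big).$$
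A test is *phase-determined* if, for some $p$, the bit $[\xi]$ is a function of $\mathrm{sig}_p(\xi)$.

**Example 1.** Let $m=1$. The tests "some letter differs from $\mathtt N$" and "almost all letters are $\mathtt Y$" are phase-determined with $p=1$. So is "every even position carries $\mathtt N$", with $p=2$. The test "$\mathtt Y$ never occurs" is not phase-determined, because $\mathtt N\mathtt U^\omega$ and $\mathtt N\mathtt U^{2p}\mathtt Y\mathtt U^\omega$ have the same $p$-signature for every $p$.

**Theorem 1.** *Let $L$ be a test.*

1. *If $L$ is phase-determined, then $\mathrm{Syn}(L)$ is EXPTIME-complete. Every solvable instance has a finite-state solution, computable in exponential time.*
2. *Otherwise $\mathrm{Syn}(L)$ is undecidable, even for $H=1$ and $\Sigma_c=\Sigma_o$.*
3. *Given a Büchi automaton for $L$, one can decide which case holds.*

The proof is assembled in Section VI-A.

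## IV. Information Structure with Pending Predictions

### A. Monitors

We record the size of a set by a *value* $0<\mathsf f<\infty$, meaning empty, finite and nonempty, or infinite. Union then corresponds to maximum. Cartesian product corresponds to $v\otimes v'$, which is $0$ if either argument is $0$ and $\max(v,v')$ otherwise.

**Definition 3 (Monitors).** A monitor consists of a finite set $Q$ of *queries*, a map $\mathrm{loc}:Q\to X$, a set of target queries, and labeled edges $q\xrightarrow{\sigma}q'$, each satisfying $\delta(\mathrm{loc}(q),\sigma)=\mathrm{loc}(q')$. Write $Q(Z)=\mathrm{loc}^{-1}(Z)$.

For $q\in Q(Z_S(\alpha))$, a *witness* of $(\alpha,q)$ is a possibly empty path from $q$ to a target whose label is a continuation of $(\alpha,\mathrm{loc}(q))$. Let $\nu_\alpha(q)$ be the value of the set of witnesses.

A *monitor property* is a monitor together with a predicate $\Psi$, given by a circuit. Its solutions are the live supervisors with $\Psi(Z_S(\alpha),\nu_\alpha)=1$ at every observation.

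**Lemma 1.** *Fix a test $L$ determined by $\mathrm{sig}_p$. Each instance of $\mathrm{Syn}(L)$ translates in polynomial time into a monitor property with the same solutions and $|Q|=2m|X|(H+1+2p)$.*

*Proof.* Take two disjoint directed graphs. The first is the chain $H\to\cdots\to0$. The second is the chain $2p-1\to\cdots\to0$ with the additional edge $p\to2p-1$. Let $D_j$ be the set of lengths of paths from a node $j$ to the node $0$ of its graph. Then $D_j=j+p\mathbb N$ for the nodes $j\ge p$ of the second graph, and $D_j=\{j\}$ for all other nodes.

The queries are the tuples $(x,i,c,j)$, located at $x$, with $1\le i\le m$, $c\in\{\mathtt Y,\mathtt N\}$ and $j$ a node. An edge follows a plant transition in $x$ and a graph edge in $j$, and keeps $i$ and $c$. The targets have $j=0$ and $\lambda(x)_i=c$.

The query $(x,i,c,j)$ has a witness of length $k$ iff $k\in D_j$ and $\xi_{\alpha,x}[k]_i\in\{c,\mathtt U\}$. There are finitely many witnesses of each length, so its value is that of the set of such $k$. These values determine $\xi_{\alpha,x}[0..H]$ and $\mathrm{sig}_p(\xi_{\alpha,x})$, and a fixed finite table then gives $[\xi_{\alpha,x}]$. Let $\Psi$ decode these data and apply $\Phi$, rejecting assignments that cannot be decoded. ∎

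### B. Previews and Pending Queries

Fix an estimate $Z$ and a decision $\gamma$. Call $\sigma\in\gamma\cap\Sigma_o$ *feasible* if $Z_\sigma=\mathrm{OR}_\sigma(\mathrm{UR}_\gamma(Z))$ is nonempty. Define two values:

- $\mathrm{own}_\gamma(q)$ is the value of the set of paths from $q$ to a target with label in $(\gamma\cap\Sigma_{uo})^*$;
- $\mathrm{exit}_{\gamma,\sigma}(q,q')$ is the value of the set of paths from $q$ to $q'$ with label in $(\gamma\cap\Sigma_{uo})^*\sigma$.

Both are computable in polynomial time by reachability and cycle detection. For maps $\mu$ on $Q(Z)$ and $\mu_\sigma$ on $Q(Z_\sigma)$, consider the equations
$$\mu(q)=\max\Big\{\mathrm{own}_\gamma(q),\ \max_{\sigma\text{ feasible},\ q'\in Q(Z_\sigma)}\mathrm{exit}_{\gamma,\sigma}(q,q')\otimes\mu_\sigma(q')\Big\},\tag{1}$$
where an empty maximum is $0$. Splitting each witness after its first observable event shows that the true values $\mu=\nu_\alpha$ and $\mu_\sigma=\nu_{\alpha\sigma}$ satisfy (1) with $\gamma=S(\alpha)$.

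**Example 2.** Suppose the monitor is a single non-target query with an enabled observable self-loop. Previewing $\mathsf f$ after every observation satisfies (1), although the true value is $0$. Local consistency is therefore not enough.

We add a set of queries whose previews still await confirmation.

**Definition 4 (Decision-States and Moves).** A *decision-state* is a triple $(Z,\mu,O)$ with
$$\emptyset\ne Z\subseteq X,\quad \mu:Q(Z)\to\{0,\mathsf f,\infty\},\quad \Psi(Z,\mu)=1,\quad O\subseteq\{q:\mu(q)>0\}.$$
Put $O^*=O$ if $O\neq\emptyset$, and $O^*=\{q:\mu(q)>0\}$ otherwise.

A *move* chooses $\gamma\in\Gamma$ and a successor decision-state $(Z_\sigma,\mu_\sigma,O_\sigma)$ for each feasible $\sigma$. A *link* of $q$ is a pair $(\sigma,q')$ with $\mathrm{exit}_{\gamma,\sigma}(q,q')>0$ and $\mu_\sigma(q')>0$. The move must satisfy:

- (M1) Some event of $\gamma$ is defined at each state of $\mathrm{UR}_\gamma(Z)$.
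- (M2) Equation (1) holds for all $q\in Q(Z)$.
- (M3) If $q\in O^*$ and $\mu(q)=\mathsf f$, then every link $(\sigma,q')$ of $q$ has $q'\in O_\sigma$.
- (M4) If $q\in O^*$ and $\mathrm{own}_\gamma(q)=0$, then some link $(\sigma,q')$ of $q$ has $q'\in O_\sigma$.

**Definition 5 (Certificates).** A certificate for $S$ assigns a decision-state $(Z_S(\alpha),\mu_\alpha,O_\alpha)$ to each observation $\alpha$ so that:

- $O_\epsilon=\emptyset$;
- at each $\alpha$, the decision $S(\alpha)$ and the states assigned to the observations $\alpha\sigma$ form a move;
- along every infinite branch of observations, $O_\alpha=\emptyset$ infinitely often.

**Proposition 1.** *A supervisor is a solution of a monitor property iff it has a certificate. In every certificate, $\mu_\alpha=\nu_\alpha$ for all $\alpha$.*

*Proof.* See Appendix A. ∎

## V. Control Synthesis Algorithm

### A. Supervisor Synthesis

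For a set $W$ of decision-states, let $\mathrm{Pre}(W)$ contain those that have a move with all successors in $W$. Let $W_0$ be the set of decision-states with $O=\emptyset$.

**Algorithm 1.**

*Step 1: Enumerate.* Let $W$ be the set of all decision-states.

*Step 2: Prune.* Set $R=W_0\cap\mathrm{Pre}(W)$, and replace $R$ by $R\cup\mathrm{Pre}(R)$ until it is stable. Then set $W=R$. Repeat this step until $W$ is stable.

*Step 3: Extract.* If $W$ contains no state $(\{x_0\},\mu,\emptyset)$, report that there is no solution. Otherwise start from such a state. At each state, use the move by which it entered $R$ in the last pass of Step 2.

### B. Correctness, Permissiveness and Complexity

**Theorem 2.** *Algorithm 1 is sound and complete for monitor properties. It returns a supervisor with at most $2^{|X|}6^{|Q|}$ states. It can be implemented in time $2^{|\Sigma_c|+O(|X|+|Q|)}$ times a polynomial in the input size.*

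*Proof.* Consider the game in which one player picks moves and the other picks feasible events. The first player loses if no move exists. The first player wins if a chosen move has no successors, or if $W_0$ is visited infinitely often. Certificates are exactly the unfolded winning strategies from the states $(\{x_0\},\mu,\emptyset)$. Steps 2 and 3 are the standard computation of the winning region and a positional winning strategy of this Büchi game [9]. Correctness thus follows from Proposition 1.

There are $N\le2^{|X|}6^{|Q|}$ decision-states and $O(N^2)$ evaluations of Pre. To evaluate Pre, fix a state and one of the $2^{|\Sigma_c|}$ decisions, and check (M1). Condition (M3) restricts each successor separately. A candidate successor for $\sigma$ contributes a vector in $\{0,\mathsf f,\infty\}^{Q(Z)}$ to the right side of (1), and a set of queries for which it supplies the link in (M4).

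Conditions (M2) and (M4) depend only on the maximum of these vectors and the union of these sets. Process the feasible events one at a time, keeping all attainable pairs of a maximum and a union. There are at most $6^{|Q|}$ such pairs, which gives the time bound. ∎

For a finite horizon $H\ge1$ and one region, only the first graph of Lemma 1 is needed. Then $|Q|=2|X|(H+1)$, which gives the bound in Section I-B.

A solution is *maximally permissive* if no solution has a strictly larger closed-loop language. At an infinite horizon there may be none.

**Example 3.** Let all events be observable. The noncritical initial state has a controllable self-loop $a$ and an uncontrollable transition to a critical sink with an uncontrollable self-loop. Require every prediction word to be eventually $\mathtt Y$. The solutions permit at most $n$ occurrences of $a$, for some $n$, and none of them is maximal.

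**Theorem 3.** *For a monitor property, it is decidable whether a maximally permissive solution exists. If one exists, a finite-state one is computable. One exists whenever the instance is solvable and $\Psi$ does not distinguish $\mathsf f$ from $\infty$.*

*Proof.* See Appendix B. ∎

The last case includes all finite-horizon properties.

### C. Applications

Let $m=1$. *$K$-step trajectory pre-opacity* [2] requires the following at every observation and for every $n\ge K$: some state of the estimate has a continuation of length $n$ that is outside the secret region at all instants $K,\dots,n$.

For a fault region closed under transitions, *$(M,K)$-predictability* [1] requires at every observation that all prediction words have $\xi[K]=\mathtt N$ or all have $\xi[M]=\mathtt Y$.

**Corollary 1.** *For $K$ in unary, one can decide in exponential time whether a live supervisor enforces (a) $K$-step trajectory pre-opacity, or (b) $(M,K)$-predictability for some $M\ge K$. If so, one can construct such a supervisor in exponential time.*

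*Proof.* (a) Use queries $(x,j)$ with $0\le j\le K$. Edges follow plant transitions and decrease $j$ while $j>0$. For non-secret $x$, the query $(x,0)$ is a target and has edges to the queries $(\delta(x,\sigma),0)$. For secret $x$, it has no edges. The witness lengths of $(x,K)$ form an initial segment of $\{K,K+1,\dots\}$. Hence the property says that $\nu_\alpha(x,K)=\infty$ for some $x\in Z_S(\alpha)$.

(b) Replace "$\xi[M]=\mathtt Y$" by the phase-determined test "$\xi$ is eventually $\mathtt Y$". Faults are permanent, so a solution for any $M$ solves the new problem. Conversely, if the new problem is solvable, Theorem 2 gives a closed loop with finitely many states, say $n$. A continuation of length at least $n$ that ends outside the fault region can be pumped. Thus $M=\max(n,K)$ works. ∎

## VI. Limits of Supervisor Synthesis

### A. Tests That Are Not Phase-Determined

We show that every such test can detect a delay between two executions. Call $d\ge1$ an *eventual period* of $\rho\in\{0,1\}^\omega$ if $\rho_{k+d}=\rho_k$ for all large $k$.

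**Definition 6 (Comparators).** Consider a bit $\beta$, a word $u\in A_0A^*$ and, for $i=1,2$, words $\pi_i,\phi_i(0),\phi_i(1)\in A^+$ and $w_i\in A^*$. Put
$$\tau_i(n,\rho)=u\,\pi_i^{\,n}\,w_i\,\phi_i(\rho_0)\phi_i(\rho_1)\cdots.$$
These data form a *comparator* for $L$ if, for all $n\ge1$ and $\rho\in\{0,1\}^\omega$:

- (C1) $[\tau_1(n,\rho)\vee\tau_2(n,\rho)]=\beta$;
- (C2) $[\tau_1(n,\rho)\vee\tau_2(n+d,\rho)]\ne\beta$ whenever $d\ge1$ is not an eventual period of $\rho$.

**Proposition 2.** *From a Büchi automaton for a test $L$ one can compute a number $p$ such that $L$ is determined by $\mathrm{sig}_p$ or has a comparator.*

*Proof.* See Appendix C. ∎

**Proposition 3.** *If $L$ has a comparator, then $\mathrm{Syn}(L)$ is undecidable, even for $H=1$ and $\Sigma_c=\Sigma_o$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* Lemma 1 and Theorem 2 give the upper bound in part 1.

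For hardness we use safety games with imperfect information. In such a game a player chooses an action, an adversary chooses one of its nonempty set of successor positions, and the player sees only an observation of that position. Deciding whether the player can always avoid the unsafe positions is EXPTIME-complete [12].

Model each round by three events: a controllable observable action, an uncontrollable unobservable choice of successor, and an uncontrollable observable event that announces the observation and enters the successor. Let $\Phi$ forbid unsafe positions in the estimate. A winning strategy is then a solution. Conversely, a solution enables an action in every round by liveness, and choosing any enabled action is a winning strategy.

Part 2 follows from Propositions 2 and 3.

For part 3, compute $p$ by Proposition 2. If $\mathrm{sig}_p$ does not determine $L$, then $\mathrm{Syn}(L)$ is undecidable, so by part 1 no signature determines $L$. It therefore suffices to check whether some class of $\mathrm{sig}_p$ meets both $L$ and its complement. There are finitely many classes, each effectively ω-regular, so this is decidable. ∎

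### B. Instant Pre-Opacity

Theorem 1 classifies tests, with $\Phi$ in the input. It does not classify individual evaluation functions, so we treat the main example separately.

Let $m=1$. The closed loop is *$K$-step instant pre-opaque* [2] if
$$\forall\alpha\ \ \forall k\ge K\ \ \exists x\in Z_S(\alpha):\quad\xi_{\alpha,x}[k]\neq\mathtt Y.$$
Restricting to $k\le M$ gives the $(M,K)$-pre-opacity of [1].

**Theorem 4.** *Fix $K\ge0$, and allow controllable events to be unobservable. It is undecidable whether a live supervisor enforces $K$-step instant pre-opacity, even for plants with two observable events and no unobservable cycles.*

*Proof.* See Appendix E. ∎

Consequently there is no horizon $M$, computable from the instance, for which enforceability of $(M,K)$-pre-opacity always implies enforceability at the infinite horizon.

## VII. Conclusion

Among ω-regular tests, the phase-determined ones are exactly those that can be added to the prediction-based framework, with arbitrary evaluation functions, without losing decidability. They keep synthesis in exponential time. The two notions of pre-opacity behave differently: trajectory pre-opacity can be enforced algorithmically, while instant pre-opacity in general cannot. A classification of individual evaluation functions remains open.

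## Appendix

### A. Proof of Proposition 1

Take a certificate. A *chain* is a sequence $(\alpha_0,q_0),(\alpha_1,q_1),\dots$ in which $\alpha_{i+1}=\alpha_i\sigma_i$ and $(\sigma_i,q_{i+1})$ is a link of $q_i$ at $\alpha_i$. We first note:

$(*)$ No infinite chain satisfies $q_i\in O^*_{\alpha_i}\Rightarrow q_{i+1}\in O_{\alpha_{i+1}}$ for all $i$.

Indeed, $O_{\alpha_i}=\emptyset$ for some $i\ge1$, and then $q_i\in O^*_{\alpha_i}$. By induction $q_j\in O_{\alpha_j}=O^*_{\alpha_j}$ for all $j>i$, which contradicts Definition 5.

Both $\mu$ and $\nu$ satisfy (1). We show in four steps that they agree.

*(a) $\nu>0$ implies $\mu>0$.* This follows from (1) by induction on the number of observable events in a witness.

*(b) $\mu>0$ implies $\nu>0$.* Suppose a pair $(\alpha,q)$ has $\mu>0$ and $\nu=0$. Then $\mathrm{own}=0$, so it has a link by (1). Each of its links leads to another pair with $\mu>0$ and $\nu=0$. Follow links forever, using the one from (M4) whenever the current query is in $O^*$. This contradicts $(*)$.

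*(c) No pair has $\mu=\mathsf f$ and $\nu=\infty$.* For such a pair $\mathrm{own}\le\mathsf f$, so $\mathrm{exit}\otimes\nu_{\alpha\sigma}(q')=\infty$ for some $(\sigma,q')$. By (a) this is a link. Equation (1) for $\mu$ gives $\mathrm{exit}=\mu_{\alpha\sigma}(q')=\mathsf f$, and hence $\nu_{\alpha\sigma}(q')=\infty$. Repeating yields an infinite chain on which $\mu=\mathsf f$. By (M3), it contradicts $(*)$.

*(d) No pair has $\mu=\infty$ and $\nu=\mathsf f$.* For such a pair $\mathrm{own}\le\mathsf f$, so some link has $\mathrm{exit}\otimes\mu_{\alpha\sigma}(q')=\infty$. By (b) and equation (1) for $\nu$, we have $\mathrm{exit}=\nu_{\alpha\sigma}(q')=\mathsf f$, and hence $\mu_{\alpha\sigma}(q')=\infty$. Repeating yields arbitrarily long chains that end in pairs with a witness. The first pair then has arbitrarily long witnesses, contradicting $\nu=\mathsf f$.

Thus $\mu=\nu$, and $\Psi$ holds at every observation. Condition (M1) gives liveness.

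Conversely, let $S$ be a solution and put $\mu_\alpha=\nu_\alpha$. Then (M1) and (M2) hold. Starting from $O_\epsilon=\emptyset$, select links of the queries $q\in O^*_\alpha$ as follows.

- If $\nu_\alpha(q)=\mathsf f$, select all links of $q$.
- If $\nu_\alpha(q)=\infty$ and $\mathrm{own}=0$, select the first link of a witness with the fewest observable events.

Let $O_{\alpha\sigma}$ consist of the $q'$ for which $(\sigma,q')$ is selected. This ensures (M3) and (M4).

Give a pair of value $\mathsf f$ the rank $(0,n)$, where $n$ is the largest number of observable events in a witness. Give a pair of value $\infty$ the rank $(1,n)$, where $n$ is the smallest such number. Every selected link decreases the rank lexicographically. If $O$ stayed nonempty from some point of a branch onward, the largest rank in $O$ would decrease forever, which is impossible. So this is a certificate. ∎

### B. Proof of Theorem 3

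We use Rabin's theorem and his basis theorem [11]. Satisfiability of monadic second-order (MSO) formulas over finite labelings of the tree $\Sigma_o^*$ is decidable, and a satisfiable formula has a computable finite-state model.

Supervisors are $\Gamma$-labelings of this tree. By Proposition 1, being a solution is MSO-definable. Call $\sigma\in S(\alpha)$ *used* if $\alpha$ is an observation and $\sigma$ is defined at some state of $\mathrm{UR}_{S(\alpha)}(Z_S(\alpha))$. By induction on strings, $\mathcal L(S/G)\subseteq\mathcal L(S'/G)$ iff, for every $\alpha$, each used event of $S(\alpha)$ belongs to $S'(\alpha)$. This condition is MSO-definable too, and hence so is maximal permissiveness. The first two claims follow.

For the last claim, delete all unused controllable events from the decisions. This preserves closed-loop languages and turns language inclusion into pointwise inclusion of decisions. Let $S$ be the pointwise union of a nonempty chain of such solutions.

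On any finite subset of $\Sigma_o^*$, the supervisor $S$ agrees with all sufficiently large members of the chain. Witnesses are finite, and every witness under a member is a witness under $S$. So at each observation, $S$ has the same estimate, decision and positive queries as all sufficiently large members. Since $\Psi$ does not distinguish $\mathsf f$ from $\infty$, the supervisor $S$ is a solution. Zorn's lemma now gives a maximal one. ∎

### C. Proof of Proposition 2

**1) Blocks.** For $w\in A^+$, let $h(w)$ record, for each pair of states of the Büchi automaton, whether $w$ labels a path between them and whether it labels one through an accepting state. Then $h$ is a morphism into a finite semigroup, and
$$h(u_i)=h(v_i)\text{ for all }i\quad\Longrightarrow\quad[u_0u_1\cdots]=[v_0v_1\cdots].\tag{2}$$
By Ramsey's theorem, any infinite product of nonempty words can be regrouped as $z_0z_1z_2\cdots$ with $h(z_1)=h(z_2)=\cdots$ idempotent [9]. Further regrouping preserves this property.

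Some power of the set $h(A)$ is idempotent, so we can compute $p_1$ with $h(A^{p_1})=h(A^{2p_1})=:T$. Thus $TT=T$. Compute $p_2$ such that $t^{p_2}$ is idempotent for all $t\in T$. Put
$$p=p_1p_2,\qquad B=A^p,\qquad E=\{b^{p_2}:b\in A^{p_1}\}\subseteq B.$$
Then $h(B)=h(B^+)=T$, and the following hold.

- (E1) $E$ is closed under $\vee$, and $h(E)$ is the set of idempotents of $T$.
- (E2) For each $v\in B^+$ there are $v',v''\in B$ and $e\in E$ with $h(v)=h(v'ev'')$.

The first is immediate. For (E2), write $h(v)=t_1\cdots t_n$ with $t_i\in T$ and $n=|T|+2$. Two proper prefix products coincide, say those ending at $i<j$. Hence
$$h(v)=(t_1\cdots t_i)(t_{i+1}\cdots t_j)^{p_2}(t_{j+1}\cdots t_n).$$

From now on, $\|w\|\in B$ denotes the join of all blocks of a block sequence $w$.

**2) Profiles and contexts.** Fix $e,g\in E$. A *profile* is a map $y:\mathbb Z\to B$ that equals $e$ at all sufficiently small indices and $g$ at all sufficiently large ones. Profiles are closed under join and under all powers $\theta^d$, $d\in\mathbb Z$, of the delay $(\theta y)_i=y_{i-1}$.

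A *window* of $y$ is a word $y_k\cdots y_l$ with $k<l$, such that $y_i=e$ for $i\le k$ and $y_i=g$ for $i\ge l$. Since $h(e)$ and $h(g)$ are idempotent, all windows of $y$ have the same image, written $h(y)$.

For $u\in B^+$, and with $w$ any window of $y$, define the *contexts*
$$\text{type I: }\ F(y)=[u\,w\,g^\omega],\qquad\quad\text{type II (for }e=g\text{): }\ F(y)=[u\,w^\omega].$$
They are well defined by (2). Call $F$ *sensitive* if, for some profiles $y,y'$, the function
$$f(d)=F(y\vee\theta^dy'),\qquad d\in\mathbb Z,$$
is not constant.

**Claim 1.** *If $F$ is not sensitive, then $F(y)$ depends only on $\|y\|$.*

Write $y\approx y'$ if $F(z\vee y)=F(z\vee y')$ for all profiles $z$. This is a congruence for $\vee$. It implies $F(y)=F(y\vee y')=F(y')$. By hypothesis, $y\approx\theta^dy$ for all $d$.

Let $\|y\|=\|y'\|$, and choose $N$ such that the interval $[-N,N]$ gives a window of both. Put $\bar y=\bigvee_{|d|\le2N}\theta^dy$, so that $\bar y\approx y$. For $|i|\le N$ we have $\bar y_i=\|y\|\ge y'_i$. For $|i|>N$ we have $\bar y_i\ge y_i=y'_i$. Therefore
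$$y\approx\bar y=\bar y\vee y'\approx y\vee y'.$$
By symmetry $y'\approx y\vee y'$, which proves the claim.

**Claim 2.** *If no type I context is sensitive, for any choice of $e,g,u$, then*
$$[vwz]=[vw'z]\qquad\text{for }v,w,w'\in B^+,\ z\in B^\omega,\ \|w\|=\|w'\|.\tag{3}$$

By Ramsey's theorem and (E1), write $z=z_0z_1\cdots$ with $z_i\in B^+$ and $h(z_i)=h(g)$ for $i\ge1$, where $g\in E$. Apply (E2) to $v$. Then
$$[vwz]=[v'\,(e\,v''wz_0\,g)\,g^\omega].$$
The word in parentheses is a window of a profile, and replacing $w$ by $w'$ preserves its join. Claim 1 gives (3).

**Claim 3.** *If no context of either type is sensitive, then $\mathrm{sig}_p$ determines $L$.*

For $u,v,w\in B^+$, applying (E2) to $v$ gives $[u(vw)^\omega]=[uv'(e\,v''wv'\,e)^\omega]$. By Claim 1,
$$[u(vw)^\omega]=[u(vw')^\omega]\qquad\text{whenever }\|w\|=\|w'\|.\tag{4}$$
Let $\mathrm{sig}_p(\xi)=(b_0,J,I)$. By Ramsey's theorem, write $\xi=b_0wz_1z_2\cdots$ with $\|w\|=J$, $\|z_1\|=I$ and all $h(z_i)$ equal. Then (2), (3) and (4) give
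$$[\xi]=[b_0J(z_1z_1)^\omega]=[b_0J(z_1I)^\omega]=[b_0Jz_1(Iz_1)^\omega]=[b_0Jz_1(II)^\omega]=[b_0JI^\omega].$$
This depends only on the signature.

It remains to build a comparator from a sensitive context $F$, with profiles $y,y'$ and nonconstant $f$. We use the word $u$ of that context. Some word beginning with $u$ lies in $L$, so $u\in A_0A^*$.

**3) A type I context is sensitive.** For large $d$, the profile $y\vee\theta^dy'$ has a window $v(e\vee g)^{d-d_0}v'$, where $v,v',d_0$ do not depend on $d$. By (E1), $f$ is constant for large $d$. Hence there is a largest $d$ with $f(d)\ne f(d+1)$. After shifting $y'$ we may assume that it is $0$. Then $f(d)\ne f(0)$ for all $d\ge1$.

Let $w_1,w_2$ be windows of $y,y'$ over a common interval. Put $\pi_i=e$, $\phi_i(0)=\phi_i(1)=g$ and $\beta=f(0)$. Then $[\tau_1(n,\rho)\vee\tau_2(n+d,\rho)]=f(d)$ for all $d\ge0$, which proves (C1) and (C2).

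**4) No type I context is sensitive, but a type II context is.** Now (3) is available. Call a window of any profile $y\vee\theta^dy'$ a *slot*, and put $s_d=h(y\vee\theta^dy')$. Let $T'$ be the semigroup generated by the $s_d$, and let $T'_0$ be its minimal ideal. We use the standard fact that, for an idempotent $k\in T'_0$, the set $kT'k$ is a group with identity $k$ [9].

All slots have the join $\|y\|\vee\|y'\|$. So by (3), if $z$ is an infinite product of slots, deleting finitely many initial slots does not change $[uz]$.

For $s\in T'$, put $\langle s\rangle=[uw^\omega]$, where $w$ is any product of slots with $h(w)=s$. Then $\langle s^n\rangle=\langle s\rangle$ and $\langle st\rangle=\langle ts\rangle$. For idempotents $k,k'\in T'_0$, some power of $kk'k$ equals $k$, and some power of $k'kk'$ equals $k'$. Thus
$$\langle k\rangle=\langle kk'k\rangle=\langle kk'\rangle=\langle k'kk'\rangle=\langle k'\rangle.$$
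Call this common bit $\kappa$. We obtain:

$(**)$ If an infinite product $z$ of slots contains infinitely many disjoint groups of consecutive slots with image in $T'_0$, then $[uz]=\kappa$.

Indeed, choose a Ramsey factorization in which every factor contains such a group. Its idempotent then lies in $T'_0$.

Since $f$ is not constant, we can shift $y'$ so that $\beta:=f(0)\neq\kappa$. This only reindexes the $s_d$. Choose $d_1,\dots,d_l$ with $s_{d_1}\cdots s_{d_l}\in T'_0$.

For $j\in\{0,d_1,\dots,d_l\}$, let $\eta_j$ and $\eta'_j$ be windows of $\theta^jy$ and $\theta^jy'$, all over one common interval. Then $\eta_j\vee\eta'_{j'}$ is a slot with image $s_{j'-j}$. Define
$$\phi_1(0)=\eta_0^{\,l}\,\eta_{d_1}\cdots\eta_{d_l},\qquad\phi_1(1)=\eta_{d_1}\cdots\eta_{d_l}\,\eta_0^{\,l},$$
and define $\phi_2$ in the same way from the $\eta'_j$. These four words have equal length. If $a=b$, then $\phi_1(a)\vee\phi_2(b)$ consists of slots with image $s_0$. If $a\ne b$, then one of its halves has image $s_{d_1}\cdots s_{d_l}$.

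Put $\pi_i=\phi_i(0)$ and $w_i=\epsilon$. The words $\tau_1(n,\rho)$ and $\tau_2(n+d,\rho)$ then encode $0^n\rho$ and $0^{n+d}\rho$. For $d=0$, their join has test bit $f(0)=\beta$. If $d\ge1$ is not an eventual period of $\rho$, the two bit sequences differ infinitely often, and $(**)$ gives the test bit $\kappa\ne\beta$. ∎

### D. Proof of Proposition 3

It is undecidable whether a deterministic two-counter machine runs forever from zero counters [13]. Present the machine by rules. A rule $r$ has source and target control states, requires each counter $j=1,2$ to be zero or nonzero, and adds $\mathrm{inc}_j(r)\in\{-1,0,1\}$ to it, never decrementing zero. The machine halts when no rule applies. We may assume that a rule $r_0$ applies initially. Add a counter $0$ that starts at $1$ and has $\mathrm{inc}_0(r)=1$ for all $r$.

**1) Encoding.** Let $\Delta$ consist of the rules and three letters $a_0,a_1,a_2$. A *round* is a word $r\,a_0^{n_0}a_1^{n_1}a_2^{n_2}$ in which $n_0\ge1$ and $n_1,n_2$ meet the requirements of $r$. A *well-formed* word is an infinite sequence of rounds whose first round is $r_0a_0$ and whose consecutive rules have matching control states.

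Construct a complete deterministic finite automaton $\mathcal D$ that is in its sink $\bot$ exactly on the words that are not prefixes of well-formed words. An infinite word avoiding $\bot$ is either well formed or has a last rule letter.

**2) Checks.** After each rule letter $r$ we start seven *checks*. A check consists of two finite-state transducers, called tracks 1 and 2, that read the rest of the word. Each track has a constant $c\ge1$ and a choice of counted letters. Track $i$ works as follows.

- It first writes $u\pi_i^c$.
- For each letter up to and including the second subsequent rule letter, it writes $\pi_i^2$ if the letter is counted and $\pi_i$ otherwise. At that rule letter it also appends $w_i$.
- Afterwards it writes $\phi_i(1)$ for each rule letter and $\phi_i(0)$ for each other letter.

In mode $\mathrm{old}_j$, a track has $c=2+\mathrm{inc}_j(r)$ and counts the letters $a_j$ of the current round. In mode $\mathrm{new}_j$, it has $c=2$ and counts the letters $a_j$ of the next round.

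The six *positive* checks use the modes $(\mathrm{old}_j,\mathrm{new}_j)$ and $(\mathrm{new}_j,\mathrm{old}_j)$ for $j=0,1,2$. They pass if the join of the two outputs has test bit $\beta$. The *negative* check counts nothing and has $c=i$ on track $i$. It passes if the test bit differs from $\beta$.

**Claim.** *Some infinite word avoids $\bot$ and passes all checks iff the machine runs forever.*

On a well-formed word, let $\rho$ be the indicator sequence of the rule letters. The tracks of a check output $\tau_1(n,\rho')$ and $\tau_2(n',\rho')$ for a common suffix $\rho'$ of $\rho$, which has the same eventual periods as $\rho$. In the negative check $n'=n+1$. In the two positive checks for round $t$ and counter $j$, the difference $n'-n$ takes the two values $\pm d_{t,j}$, where
$$d_{t,j}=n_j^{(t)}+\mathrm{inc}_j(r_t)-n_j^{(t+1)}.$$

In the encoding of an infinite computation all $d_{t,j}$ vanish. The round lengths are unbounded, so $\rho$ has no eventual period. All checks pass by (C1) and (C2).

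Conversely, suppose a word avoids $\bot$ and passes all checks. If it had a last rule letter, all seven checks started there would produce $u\pi_1^\omega\vee u\pi_2^\omega$, and they could not all pass. So the word is well formed. By (C2), every nonzero $|d_{t,j}|$ is an eventual period of $\rho$.

Suppose $\rho$ has a least eventual period $\ell$. All late rounds then have length at most $\ell$, so $1\le n_0^{(t)}\le\ell-1$. Some late $t$ therefore has $n_0^{(t+1)}\le n_0^{(t)}$. This gives $1\le d_{t,0}\le\ell-1$, contradicting the minimality of $\ell$. Hence $\rho$ has no eventual period, all $d_{t,j}$ vanish, and the word encodes an infinite computation. This proves the claim.

**3) The plant.** Put $\Sigma_c=\Sigma_o=\Delta$ and call all other events *silent*. A *silent state* has one or more silent transitions, with distinct labels, and no others. A *reading state* has one transition for each letter of $\Delta$ and no others. Every state will be of one of these kinds. Labels $\lambda(x)$ not specified below are arbitrary.

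*Rails.* Each track yields two transducers, called rails, by replacing every $\mathtt U$ in its outputs by $\mathtt Y$ or by $\mathtt N$ respectively. Their outputs are over $A_0$, and their join is the output of the track.

Realize the initial output of a rail, and the output of each of its transitions, by a chain of states that carry the output letters as labels and are connected by silent events. All these outputs are nonempty. The last state of a chain is a reading state. From it, a letter leads to the first state of the chain for the rail's next transition on that letter.

The four initial chains of a check have length at least two and begin with the same letter $u[0]$. Merge their first states into one *start state*.

*Probes.* For each $a\in\Delta$, add a reading state $\mathrm{pr}_a$. From it, $a$ leads to a state labeled $(\mathtt Y,\dots,\mathtt Y)$, and all other letters lead to a state labeled $(\mathtt N,\dots,\mathtt N)$. These two states have silent self-loops.

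*Backbone.* Each state $z$ of $\mathcal D$ is a silent state with $8+|\Delta|$ reading successors.

- From the first, each letter leads to the corresponding $\mathcal D$-successor of $z$.
- From the $k$th of the next seven, a rule $r$ leads to the start state of the $k$th check for $r$. Other letters lead to the $\mathcal D$-successor.
- The remaining ones are indexed by $a\in\Delta$, and from them every letter leads to $\mathrm{pr}_a$.

The initial state is that of $\mathcal D$.

After an observation $\alpha$, the estimate contains exactly one state of $\mathcal D$, namely the one reached on $\alpha$. It contains all probes if $\alpha\ne\epsilon$. Its start states are the seven for $r$ if $\alpha$ ends in a rule $r$, and there are none otherwise.

Take $H=1$, and let $\Phi$ require that:

- $\bot$ is not in the estimate;
- each probe in the estimate has $\xi[1]\in A_0$;
- each start state in the estimate has the test bit required by its check.

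By liveness, a solution enables at least one letter after each observation. It also enables at most one. Initially, every letter other than $r_0$ leads to $\bot$. Later, enabling $a$ together with another letter gives $\xi[1]\notin A_0$ at $\mathrm{pr}_a$. The observations of a solution are therefore the prefixes of a single infinite word.

Any supervisor that spells a single infinite word in this way is live. Under it, each rail has exactly one infinite continuation from its start state, and the labels along it spell the rail's output. The prediction word of a start state is thus the join of the outputs of its two tracks. So the supervisor is a solution iff its word avoids $\bot$ and passes all checks. The claim completes the reduction. ∎

### E. Proof of Theorem 4

We reduce from the infinite Post correspondence problem. Given morphisms $g_1,g_2:\Delta^*\to\{0,1\}^*$ that map letters to nonempty words, it is undecidable whether $g_1(w)=g_2(w)$ for some $w\in\Delta^\omega$ [14], [15].

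The observable events are $o$ and $\mathit{err}$. The controllable events are $c_a$ for $a\in\Delta$, and they are unobservable. The event $u$ and all unnamed events are uncontrollable and unobservable. States are secret unless declared otherwise. The plant has four parts.

*Entry.* A chain of $K$ transitions leads from $x_0$ to a state $z_0$, from which we count time. From $z_0$ there are transitions to $z_1$, $A_1$ and $B_1$. From $z_1$ there are transitions to three hubs $h_0,h_1,h_2$. The chain, $z_0$ and $z_1$ are non-secret.

*Helpers.* There are two cycles
$$A_1\xrightarrow{o}A_0\xrightarrow{u}A_1,\qquad B_1\xrightarrow{u}B_0\xrightarrow{o}B_1,$$
in which $A_0$ and $B_0$ are non-secret.

*Guard.* For each $a$ there is a cycle $h_0\xrightarrow{c_a}h_{0,a}\xrightarrow{o}h_0$. For $b\ne a$, the string $c_b\,\mathit{err}$ leads from $h_{0,a}$ to a sink with a self-loop $o$.

*Encoders.* For $i=1,2$ and each $a$, with $g_i(a)=b_0\cdots b_{l-1}$, there is a cycle of length $4l$ through $h_i$ with label $c_a\,o\,u^{4l-2}$. For each $t<l$, one of its states is non-secret. Its distance from the hub is $4t+1+2b_t$ if $i=1$, and $4t+3-2b_t$ if $i=2$.

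Every cycle of this plant contains $o$.

A solution enables exactly one event $c_a$ after each observation $o^n$. Indeed, by induction $h_0$ is reachable with observation $o^n$, so liveness requires at least one. Enabling two makes $o^n\mathit{err}$ an observation, and its estimate consists of the secret sink alone.

It therefore suffices to consider supervisors that spell a word $w\in\Delta^\omega$ in this way. They are live, and their observations are exactly the strings $o^n$.

For $n\ge1$, the estimate after $o^n$ contains $A_0$ and $B_1$. The first reaches a non-secret state at every even distance, and the second at every odd distance. So only the observation $\epsilon$ can violate pre-opacity. Its condition is that some non-secret state is reachable at every time from $z_0$ onward.

Times $0$ and $1$ are covered by $z_0$ and $z_1$. Seen from $z_0$, both helpers are non-secret exactly at the even times from $2$ on. The guard is never non-secret. The remaining times form the pairs $\{4t+3,4t+5\}$ for $t\ge0$, and only the encoders can cover them.

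Encoder 1 covers the time $4t+3+2\,g_1(w)[t]$, and encoder 2 covers the time $4t+5-2\,g_2(w)[t]$. Both times of the pair are covered iff $g_1(w)[t]=g_2(w)[t]$. Hence a solution exists iff $g_1(w)=g_2(w)$ for some $w$. ∎

## References

[1] B. Cui, Y. Chen, A. Giua and X. Yin. On prediction-based properties of discrete-event systems: Notions, applications and supervisor synthesis. arXiv:2510.04616, 2025.

[2] S. Yang and X. Yin. Secure your intention: On notions of pre-opacity in discrete-event systems. *IEEE Transactions on Automatic Control*, 68(8):4754–4766, 2023.

[3] Y. Chen, S. Yang, R. Mangharam and X. Yin. You don't know when I will arrive: Unpredictable controller synthesis for temporal logic tasks. *IFAC-PapersOnLine*, 56(2):3591–3597, 2023.

[4] S. Haar, S. Haddad, S. Schwoon and L. Ye. Active prediction for discrete event systems. In *FSTTCS*, 2020.

[5] X. Yin and S. Lafortune. A uniform approach for synthesizing property-enforcing supervisors for partially-observed discrete-event systems. *IEEE Transactions on Automatic Control*, 61(8):2140–2154, 2016.

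[6] O. Kupferman and M. Y. Vardi. Synthesis with incomplete information. In *Advances in Temporal Logic*. Kluwer, 2000.

[7] S. Miyano and T. Hayashi. Alternating finite automata on ω-words. *Theoretical Computer Science*, 32:321–330, 1984.

[8] K. Chatterjee and L. Doyen. Computation tree logic for synchronization properties. In *ICALP*, 2016. arXiv:1604.06384.

[9] D. Perrin and J.-É. Pin. *Infinite Words: Automata, Semigroups, Logic and Games*. Elsevier, 2004.

[10] H. Straubing. *Finite Automata, Formal Logic, and Circuit Complexity*. Birkhäuser, 1994.

[11] W. Thomas. Languages, automata, and logic. In *Handbook of Formal Languages*, volume 3. Springer, 1997.

[12] D. Berwanger and L. Doyen. On the power of imperfect information. In *FSTTCS*, 2008.

[13] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] K. Ruohonen. Reversible machines and Post's correspondence problem for biprefix morphisms. *Elektronische Informationsverarbeitung und Kybernetik*, 21(12):579–595, 1985.

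[15] O. Finkel. Three applications to rational relations of the high undecidability of the infinite Post correspondence problem in a regular ω-language. arXiv:1107.5886, 2011.

[16] C. Löding and C. Spinrath. Decision problems for subclasses of rational relations over finite and infinite words. *Discrete Mathematics and Theoretical Computer Science*, 21(3), 2019.
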